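# Evolving Sets Are Already Accelerated: Optimal Local Diffusion on Eulerian Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent local PageRank solvers take their name from the evolving set process of Morris and Peres, but they obtain their speed from momentum. We ask what the original random process can compute. We show that it has the square-root speedup by itself, and that it keeps this speedup on Eulerian directed graphs, where momentum gives none. Combining sampled evolving sets with a sequence of shifted linear systems, we compute the distributions of all of the first $K$ steps of a lazy random walk, to degree-normalized error $\epsilon$, in time $\tilde O(\min\{\sqrt K,1/\epsilon\}/\epsilon)$. The bound holds on every Eulerian graph and involves no graph-dependent constant. The previous local bounds known to us are at least linear in $K$. As consequences, the heat kernel at time $t\ge 1$ costs $\tilde O(\sqrt t/\epsilon)$ and Personalized PageRank costs $\tilde O(1/(\sqrt\alpha\,\epsilon))$. The bounds for the walk and the heat kernel are optimal up to logarithmic factors. Without laziness, or without the Eulerian property, the $K$-step distribution requires $\Omega(K/\epsilon)$ queries.

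## 1 Introduction

We consider the local computation of the lazy random walk distributions

$$
p_k=\Big(\frac{I+AD^{-1}}{2}\Big)^k e_s,\qquad k=0,1,\dots,K, \tag{1}
$$

where $s$ is a source node and $A$, $D$ are the adjacency and degree matrices of a graph $\mathcal G(\mathcal V,\mathcal E)$. The graph is *Eulerian*: it may be directed, but each node has equal in-degree and out-degree. Undirected graphs are a special case. The usual graph diffusions are averages of the vectors (1). Geometric weights give the Personalized PageRank (PPR) vector $\pi=\sum_k\alpha(1-\alpha)^kp_k$, and Poisson weights give the heat kernel $e^{-t(I-AD^{-1})}e_s$. We call $\hat p$ an *$\epsilon$-approximation* of $p$ if $\|D^{-1}(\hat p-p)\|_\infty\le\epsilon$. The aim is to find one in time independent of the graph size.

For PPR, the push method of Andersen, Chung and Lang [2] takes time $O(1/(\alpha\epsilon))$. Zhou et al. [27] described the active sets of such solvers as a "locally evolving set process", by analogy with Morris and Peres [19]. Huang et al. [12] nested these processes inside an accelerated proximal point method, called AESP. Its time complexity is $\tilde O(R^2/(\sqrt\alpha\epsilon^2))$, where $R$ measures how much momentum inflates the $\ell_1$-norm of the gradient. Later work reached $\tilde O(1/(\sqrt\alpha\epsilon))$ [7, 26] and then $\epsilon^{-1-o(1)}$ [17]. All of these improvements solve one symmetric linear system. For the walk itself, truncated power iteration [21] takes time $O(K^2/\epsilon)$, and Monte Carlo estimators such as [24] pay a factor linear in the walk length.

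These solvers never run the Morris–Peres process, which is a Markov chain on node sets driven by random thresholds. This suggests a question: *does the original evolving set process compute diffusions at an accelerated rate, with no momentum?* Directed graphs make the question sharp. On a long directed cycle, $p_K$ is concentrated at distance $K/2$ from $s$. Any method that builds its iterates from $e_s$ by matrix–vector products therefore needs $\Omega(K)$ iterations, whatever momentum it uses.

We answer the question affirmatively. The volume of an evolving set is a martingale, and the cost of simulating the set is the total variation of that martingale, which grows like $\sqrt K$. Andersen and Peres [3] discovered this cost bound and used it to find sparse cuts. We use it to find where the walk is large, at all times at once.

Sampling alone gives a relative error on the large entries. The main difficulty is to reach additive error $\epsilon$ at the same cost. Running the walk on the sampled sets still takes $K$ steps. Longer steps require a solution that is smooth in time, and cutting the walk off at a moving boundary destroys that smoothness. We replace the boundary by absorption rates that are analytic in time. We then prove that the absorbed walk stays close to the true one even at complex times. This allows us to cover the whole time range with $O(\sqrt K)$ high-order implicit steps.

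Our contributions are as follows.

- We show that averaging independent evolving sets estimates any nonnegative diffusion of mean length $K$, to constant relative error plus additive error $\epsilon$, in time $\tilde O(\sqrt K/\epsilon)$ (Theorem 3.3). This estimator uses no linear algebra.
- We compute $\epsilon$-approximations of all of $p_0,\dots,p_K$ on any Eulerian graph in total time $\tilde O(\min\{\sqrt K,1/\epsilon\}/\epsilon)$ (Theorem 3.8). This is our main result.
- We prove a matching query lower bound, and we show that both hypotheses of the main result are necessary (Theorem 4.1).

## 2 Preliminaries

**Notations and definitions.** The graph is finite, strongly connected and unweighted. Loops and parallel arcs are allowed. The entry $A_{vu}$ counts the arcs from $u$ to $v$, and $d_v\ge1$ is the common in-degree and out-degree of $v$. We write $\operatorname{vol}(S)=\sum_{v\in S}d_v$, and

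$$
\langle f,g\rangle=\sum_v d_vf_vg_v,\qquad \|f\|=\langle f,f\rangle^{1/2}.
$$

If $f$ is supported on $S$, then $\|f\|_\infty\le\|f\|\le\sqrt{\operatorname{vol}(S)}\,\|f\|_\infty$. A matrix $M$ is *accretive* if $\langle f,Mf\rangle\ge0$ for every real $f$. A subscript $\Lambda\subseteq\mathcal V$ denotes a subvector or a principal submatrix. Vectors on $\Lambda$ are extended by zero when needed.

Algorithms access the graph through degree and neighbor queries. We count operations on real numbers, including elementary functions and uniform sampling. We assume $\epsilon\le\min\{1/2,1/d_s\}$, since the zero vector is a valid answer when $\epsilon\ge 1/d_s$. The notation $\tilde O$ hides powers of $\log(1/\epsilon)$ only. All proofs are in Appendix A.

### 2.1 Problem reformulations and properties

It is convenient to divide by the degrees. Put

$$
W=D^{-1}A,\qquad P=\tfrac12(I+W),\qquad L=I-W,\qquad u_k=D^{-1}p_k=P^ku_0 .
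$$

The task is to approximate $u_k$ in $\|\cdot\|_\infty$. For a parameter $\lambda\ge1$, we also use the heat kernel on a square-root time scale,

$$
w(z)=\exp(-\lambda z^2L)\,u_0,\qquad z\in\mathbb C. \tag{2}
$$

**Lemma 2.1 (Properties of the walk).**

- The matrix $W$ is nonnegative, $W\mathbf 1=\mathbf 1$, and $\langle\mathbf 1,Wf\rangle=\langle\mathbf 1,f\rangle$. Every $L_\Lambda$ is accretive and has norm at most $2$.
- We have $0\le u_k\le1/d_s$. For real $x$, we have $w(x)=\mathbb E\,u_X$, where $X$ is Poisson with mean $2\lambda x^2$.

### 2.2 Shifted linear systems

As in AESP, our inner problems are shifted linear systems. We solve them with the following published result.

**Fact 2.2 (Cohen et al. [6]; see also [14, Corollary 3]).** *Let $\mathcal L$ be the Laplacian of a strongly connected weighted Eulerian graph with $n'$ nodes, $m'$ arcs and weights in $[1,\operatorname{poly}(n')]$. Let $U=(\mathcal L+\mathcal L^\top)/2$, $b\perp\mathbf 1$ and $\delta=1/\operatorname{poly}(n')$. In time $m'\operatorname{polylog}(n')$ one can compute $x$ such that, with probability at least $1-\delta$, $\|x-\mathcal L^\dagger b\|_U\le\delta\|\mathcal L^\dagger b\|_U$.*

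**Lemma 2.3 (Local shifted systems).** *Let $M=\beta L_\Lambda+\operatorname{diag}(\kappa)$ with $\beta>0$ and $\kappa\ge0$, and let $\eta\ge1$. Suppose that $\beta$, $1/\beta$, $\eta$, $\|\kappa\|_\infty$, $\operatorname{vol}(\Lambda)$ and $1/\delta$ are at most $\epsilon^{-O(1)}$. Then $(\eta I+M)^{-1}b$ can be computed to relative error $\delta$ in $\|\cdot\|$, with failure probability at most $\delta$, in time $\tilde O(\operatorname{vol}(\Lambda)+1/\epsilon)$.*

## 3 Sampled Evolving Set Processes

We begin with the cost of a single evolving set and the estimator that it yields. We then turn sampled sets into a smooth local evolution, solve that evolution, and read off the vectors $p_k$.

### 3.1 Capped evolving set process

**Definition 3.1 (Capped evolving set process).** Let $S_0=\{s\}$, and let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. The *evolving set process* (ESP) of [19] is

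$$
S_{k+1}=\{v:(P\mathbf 1_{S_k})_v\ge U_{k+1}\}.
$$

Given $B\ge d_s$, let $\sigma$ be the first $k$ with $\operatorname{vol}(S_k)>B$. The *capped* ESP is $\hat S_k=S_k$ for $k<\sigma$, and $\hat S_k=\emptyset$ for $k\ge\sigma$.

Part (a) of the next lemma rests on the Morris–Peres identity $\mathbb E\mathbf 1_{S_k}=P^ke_s$. Part (b) adapts the work bound of [3] to directed graphs, with the cap removing the dependence on the graph size.

**Lemma 3.2 (Bias and cost of one process).** *Let $\ell=\ln(eB)$ and $K\ge1$.*

*(a) For all $v$ and $k$, we have $u_k(v)-1/B\le\Pr(v\in\hat S_k)/d_s\le u_k(v)$.*

*(b) We have $\mathbb E\sum_{k<K}\operatorname{vol}(\hat S_{k+1}\setminus\hat S_k)\le2d_s\sqrt{K\ell}$. The first $K$ steps can be simulated in expected time $O(d_s\sqrt K\,\ell^{3/2})$.*

*(c) For all $k\ge K$, we have $\|u_k-u_K\|_\infty\le4\sqrt{\ell/K}+1/B$.*

The quantity that $R$ measures in AESP needs no separate control here, because $\mathbb E\operatorname{vol}(S_k)=d_s$ for every $k$. Averaging independent copies already gives an accelerated estimator.

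**Theorem 3.3 (Acceleration by sampling alone).** *Let $(c_k)_{k\ge0}$ be a probability distribution with mean $\bar K$ that can be sampled in constant time. Let $u=\sum_kc_ku_k$ and $\beta\in(0,1]$. An average of independent capped ESPs gives a vector $\hat u$ such that, with probability at least $1-\epsilon$,*

$$
|\hat u(v)-u(v)|\le\beta u(v)+\epsilon\quad\text{for all }v.
$$

*The expected time is $O\big(\sqrt{1+\bar K}\,(\beta\epsilon)^{-1}\log^{5/2}(1/(\beta\epsilon))\big)$.*

To remove the relative error, we use the samples only to locate the large entries. From now on, fix

$$
\begin{gathered}
\theta=\epsilon/25,\qquad B=2/\theta,\qquad \ell=\ln(eB),\qquad K_0=\min\{K,\lceil64\ell/\theta^2\rceil\},\\
\lambda=5\ln(9K_0/\theta),\qquad J=\big\lceil\sqrt{K_0/(2\lambda)}\,\big\rceil,\qquad H=64,\qquad J'=J+2H .
\end{gathered}\tag{3}
$$

By Lemma 3.2(c), if $K_0<K$ then $u_k$ changes by at most $\theta$ after step $K_0$. Note that $\lambda=\Theta(\log(1/\epsilon))$.

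> **Algorithm 1: SampleSets**
>
> 1. Set $N=\big\lceil\frac{2}{d_s\theta}\ln\frac{16J'\sqrt{\lambda\ell}}{\theta^2}\big\rceil$.
> 2. Run $N$ independent capped ESPs until time $\lambda J'^2$. Each takes a step whenever its own rate-$2$ Poisson clock rings.
> 3. For $j=1,\dots,J'$, let $\Omega_j$ be the set of nodes that belong to some process at some time in $[\lambda(j-1)^2,\lambda j^2]$.
> 4. If $\sum_{j\ge1}\operatorname{vol}(\Omega_j)>8Nd_sJ'\sqrt{\lambda\ell}$, go back to Step 2.
> 5. Return $\Omega_1,\dots,\Omega_{J'}$ and $\Omega_0=\Omega=\bigcup_{j\ge1}\Omega_j$.

**Lemma 3.4 (Localization in space and time).** *Algorithm 1 takes expected time $\tilde O(J'/\epsilon)$, and its output satisfies $\sum_{j\ge0}\operatorname{vol}(\Omega_j)=\tilde O(J'/\epsilon)$. With probability at least $1-\theta$,*

$$
w_v(x)\le\theta\quad\text{whenever } 1\le j\le J',\ x\in[j-1,j]\text{ and }v\notin\Omega_j. \tag{C}
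$$

### 3.2 Localized inexact implicit operators

We absorb the walk at a node $v$ at a rate that is tiny near the windows $j$ with $v\in\Omega_j$ and grows exponentially away from them. With $\nu=\theta/(5J')$, define for $v\in\Omega$

$$
\kappa_v(z)=\frac{\nu}{g_v(z)},\qquad g_v(z)=\sum_{\substack{0\le j\le J'\\ v\in\Omega_j}}\operatorname{sech}\frac{z-j}{2H}. \tag{4}
$$

Let $y$ vanish outside $\Omega$ and solve on $\Omega$ the equation

$$
y'(z)=-\big(2\lambda zL_\Omega+\operatorname{diag}\kappa(z)\big)\,y(z),\qquad y(0)=u_0. \tag{5}
$$

The next lemma is the heart of the analysis. On the real axis it bounds the error caused by absorption. Off the real axis it bounds $y$ on a wide rectangle, so that $y$ is close to a low-degree polynomial on each unit interval.

**Lemma 3.5 (Comparison at complex times).** *Assume (C). Then $y$ is holomorphic near the rectangle $\Sigma=\{z:-H\le\operatorname{Re}z\le J+H,\ |\operatorname{Im}z|\le H\}$, and*

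$$
\|y(z)-w(z)\|_\infty\le3\theta\,e^{2\lambda(\operatorname{Im}z)^2},\qquad \|y(z)\|_\infty\le2e^{2\lambda H^2}\qquad(z\in\Sigma).
$$

We solve (5) by Gauss collocation, with one step per unit interval. For a sufficiently large absolute constant $C$, set

$$
q=\lceil C\lambda\rceil,\qquad \Gamma=8^q,\qquad r=\lceil2H\ln\Gamma\rceil,\qquad \eta=288q^8,\qquad \Lambda_j=\bigcup_{|i-j|\le r}\Omega_i .
$$

The set $\Lambda_j$ is the active set of step $j$. Let $\xi_1,\dots,\xi_q$ be the Gauss–Legendre nodes on $[0,1]$. In step $j$, let $\tilde\kappa$ be the rates (4) computed from only those indices that lie within $3r$ of $j$, and put

$$
M_i=2\lambda(j-1+\xi_i)L_{\Lambda_j}+\operatorname{diag}\tilde\kappa_{\Lambda_j}(j-1+\xi_i),\qquad i=1,\dots,q. \tag{6}
$$

For a tuple of vectors $F=(f_1,\dots,f_q)$, let $\psi_F$ be the polynomial of degree at most $q$ with $\psi_F(0)=0$ and $\psi_F(\xi_i)=f_i$. Define $\mathcal DF=(\psi_F'(\xi_i))_{i\le q}$. Given a starting vector $f$, put $F_0=(f,\dots,f)$. The inner iteration is

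$$
\Phi_i\leftarrow(\eta I+M_i)^{-1}\big(\eta\Phi-\mathcal D(\Phi-F_0)\big)_i\qquad\text{simultaneously for }i=1,\dots,q. \tag{7}
$$

> **Algorithm 2: ESP-Walk**
>
> 1. Run Algorithm 1, and let $a_0$ be the constant polynomial $u_0$.
> 2. For $j=1,\dots,J$:
>    - Set $f=a_{j-1}(j-1)_{\Lambda_j}$ and $\Phi=0$.
>    - Apply (7) for $\lceil32\eta\ln\Gamma\rceil$ rounds, using Lemma 2.3 with $\delta=\Gamma^{-4}$.
>    - Store the polynomial $a_j(x)=f+\psi_{\Phi-F_0}(x-j+1)$.
> 3. Return $a_1,\dots,a_J$.

**Theorem 3.6 (Convergence of the local solver).** *Assume (C), and assume that every call to Lemma 2.3 succeeds. Then, for $1\le j\le J$ and all complex $z$ with $|z-(j-\frac12)|\le1$,*

$$
\|a_j(z)-w(z)\|_\infty\le4\theta\,e^{2\lambda(\operatorname{Im}z)^2}.
$$

### 3.3 Time complexity analysis

The heat kernel is a Poisson average of the vectors $u_k$. We undo this average with a discrete Cauchy integral, which is the second use of complex times. For $1\le k\le K_0$, put $x_k=\sqrt{k/(2\lambda)}$ and $n_k=\lceil\sqrt{k\lambda}+\lambda\rceil$. Let $\varphi$ range over the multiples of $2\pi/n_k$ in $(-\pi,\pi]$, and define

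$$
z_\varphi=x_ke^{\mathrm i\varphi/2},\qquad
\gamma_\varphi=\frac{k!}{n_kk^k}\exp(ke^{\mathrm i\varphi}-\mathrm ik\varphi),\qquad
\hat u_k=\operatorname{Re}\sum_{\varphi:\ |\operatorname{Im}z_\varphi|\le1/3}\gamma_\varphi\,a_{\lceil x_k\rceil}(z_\varphi). \tag{8}
$$

Set $\hat u_0=u_0$, set $\hat u_k=\hat u_{K_0}$ for $K_0<k\le K$, and let $\hat p_k=D\hat u_k$.

**Lemma 3.7 (Recovering the discrete walk).** *The sum in (8) has $O(\lambda)$ terms. Under the assumptions of Theorem 3.6, $\|\hat u_k-u_k\|_\infty\le22\theta$ for $1\le k\le K_0$.*

**Theorem 3.8 (Time complexity of ESP-Walk).** *Let $\mathcal G$ be Eulerian and let $1\le K\le\infty$. Algorithm 2 runs in expected time*

$$
\tilde O\left(\frac{\min\{\sqrt K,\ 1/\epsilon\}}{\epsilon}\right).
$$

*With probability at least $1-\epsilon$, it satisfies $\|D^{-1}(\hat p_k-p_k)\|_\infty\le\epsilon$ simultaneously for all $k\le K$. Any entry $\hat p_k(v)$ can then be evaluated in time $\tilde O(1)$. Given weights $c_0,\dots,c_{K_0}$, the sparse vector $\sum_kc_k\hat p_k$ can be written out within the displayed time bound.*

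In particular, every filter with $\sum_k|c_k|\le1$ is approximated to error $\epsilon$. The weights may be signed, and they may be chosen after the algorithm has run.

**Corollary 3.9 (Heat kernel and PPR).** *On an Eulerian graph, an $\epsilon$-approximation of the heat kernel at time $t$ can be computed in expected time $\tilde O(\min\{\sqrt{1+t},1/\epsilon\}/\epsilon)$. For the PPR vector, the expected time is $\tilde O(\min\{1/\sqrt\alpha,1/\epsilon\}/\epsilon)$. Both algorithms succeed with probability at least $1-\epsilon$.*

### 3.4 Discussions and related problems

**A short route to accelerated PPR.** For PPR alone, Sections 3.2 and 3.3 are unnecessary. Apply Theorem 3.3 to $u=D^{-1}\pi$ with $\beta=1/2$ and accuracy $\epsilon/6$, and let $\Lambda=\{v:\hat u(v)\ge\epsilon/3\}$. Then $u\le\epsilon$ outside $\Lambda$, and $u\ge\epsilon/9$ on $\Lambda$. Hence $\operatorname{vol}(\Lambda)\le9/\epsilon$.

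Now solve $x=\alpha u_0+(1-\alpha)Px$ on $\Lambda$, with $x=0$ elsewhere. On $\Lambda$ we have $u-x=(1-\alpha)P(u-x)$. A positive maximum of $|u-x|$ can therefore occur only outside $\Lambda$, which gives $\|u-x\|_\infty\le\epsilon$. On an undirected graph, Chebyshev iteration solves this fixed system in $O(\alpha^{-1/2}\log(1/\epsilon))$ passes over $\Lambda$.

This is a new proof of the PPR bound $\tilde O(1/(\sqrt\alpha\epsilon))$ that was sought in [9, 12]. The bound itself is due to [7, 26], and [17] improves it for small $\alpha$. We claim no improvement for undirected PPR.

**Where the square root comes from.** In AESP it comes from a real spectrum in $[\alpha,1]$. Here it comes from the laziness of the walk, which is used twice. Laziness makes each ESP step a pure growth or a pure shrinkage, so that work equals the change in volume. It also makes the number of actual moves fluctuate by about $\sqrt k$, so that $p_k$ varies slowly over $\sqrt k$ steps. Neither fact requires reversibility.

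## 4 Lower Bounds

The following bounds hold even if the algorithm may query the degrees, in-neighbors and out-neighbors of arbitrary node labels. For a graph that is not Eulerian, $D$ denotes the out-degree matrix.

**Theorem 4.1 (Optimality).** *Let $\epsilon\le1/10$ and let $K\ge1$ be an integer. Consider randomized algorithms that succeed with probability at least $2/3$ on every input.*

*(a) If $K\le(10\epsilon)^{-2}$, then an $\epsilon$-approximation of $p_K$ on Eulerian graphs requires $\Omega(\sqrt K/\epsilon)$ expected queries. The same holds for the heat kernel at time $K$.*

*(b) For the non-lazy walk $(AD^{-1})^Ke_s$ on Eulerian graphs, $\Omega(K/\epsilon)$ expected queries are required.*

*(c) For $p_K$ on general directed graphs, $\Omega(K/\epsilon)$ expected queries are required.*

When $K>(10\epsilon)^{-2}$, part (a) still applies to the step $\lfloor(10\epsilon)^{-2}\rfloor$. Approximating $p_0,\dots,p_K$ on Eulerian graphs therefore has time and query complexity $\tilde\Theta(\min\{\sqrt K,1/\epsilon\}/\epsilon)$ for every $K$.

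## 5 Conclusions and Discussions

The evolving set process of Morris and Peres is itself an accelerated local method. It locates a $K$-step diffusion in time $\tilde O(\sqrt K/\epsilon)$, and $\tilde O(\sqrt K)$ shifted systems on the sampled sets then give additive accuracy $\epsilon$. This determines the local complexity of lazy walks on Eulerian graphs up to logarithmic factors.

Our results are theoretical, and we report no experiments. The estimator of Theorem 3.3 is simple. Algorithm 2, however, has large constants and a high power of the logarithm, and we analyze it in exact arithmetic. We do not know whether Theorem 3.8 can be achieved deterministically, or without a Laplacian solver.

## A Missing Proofs

### A.1 Proofs of Lemmas 2.1 and 2.3

**Proof of Lemma 2.1.** Row $v$ and column $v$ of $A$ both sum to $d_v$, which gives the two identities for $W$. By Jensen's inequality, $\|Wf\|^2\le\langle\mathbf 1,W(f^2)\rangle=\|f\|^2$. Thus $\|W_\Lambda\|\le1$, and the claims about $L_\Lambda$ follow. The bound on $u_k$ holds because $P$ is row-stochastic. Finally, $\mathbb EP^X=\exp(2\lambda x^2(P-I))=\exp(-\lambda x^2L)$. ∎

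**Proof of Lemma 2.3.** The matrix $G=D_\Lambda(\eta I+M)$ has nonpositive off-diagonal entries, and all its row and column sums are at least $1$. Add a node $*$ and define $E(x,x_*)=x-x_*\mathbf 1$. Then $\mathcal L=E^\top GE$ is the Laplacian of a strongly connected Eulerian graph with $O(\operatorname{vol}(\Lambda))$ arcs. The equation $\mathcal L\bar x=E^\top D_\Lambda b$ is equivalent to $(\eta I+M)E\bar x=b$. Moreover,

$$
\eta\|E\bar x\|^2\le\|\bar x\|_U^2\le(\eta+\|M\|)\|E\bar x\|^2,
$$

so relative errors in the two norms differ by a factor $\epsilon^{-O(1)}$.

Attach $\lceil1/\epsilon\rceil$ dummy nodes to $*$ by pairs of opposite unit arcs, with zero right-hand side. This does not change the exact solution on the old nodes or its $U$-norm. Discarding the dummy nodes cannot increase the $U$-norm of an error. After rescaling, all weights and inverse accuracies are polynomial in the number of nodes, and Fact 2.2 applies. ∎

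### A.2 Proof of Lemma 3.2

**Bias.** The definition gives $\mathbb E[\mathbf 1_{S_{k+1}}\mid S_k]=P\mathbf 1_{S_k}$. Hence $\Pr(v\in S_k)=d_su_k(v)$, and $\operatorname{vol}(S_k)$ is a martingale by Lemma 2.1. The maximal inequality gives $\Pr(\sigma<\infty)\le d_s/B$. This proves (a).

**Total variation.** The process $Y_k=\min\{\operatorname{vol}(S_{k\wedge\sigma}),B\}$ is a nonnegative supermartingale with $Y_0=d_s$. On $(0,B]$, the function $h(x)=x\ln(eB/x)$ satisfies $h\ge0$, $h'\ge0$ and $h''(x)=-1/x$. Put $h(0)=0$. For $x\in(0,B]$ and $x'\in[0,B]$, Taylor's formula gives

$$
h(x')\le h(x)+h'(x)(x'-x)-\frac{(x'-x)^2}{2(x+x')}.
$$

Take $x=Y_k$ and $x'=Y_{k+1}$, take expectations, and sum over $k$. The state $0$ is absorbing, so with the convention $0/0=0$ we obtain

$$
\sum_{k<K}\mathbb E\frac{(Y_{k+1}-Y_k)^2}{Y_k+Y_{k+1}}\le2h(d_s)\le2d_s\ell .
$$

Since $\sum_{k<K}\mathbb E(Y_k+Y_{k+1})\le2Kd_s$, the Cauchy–Schwarz inequality yields

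$$
\sum_{k<K}\mathbb E|Y_{k+1}-Y_k|\le2d_s\sqrt{K\ell}. \tag{9}
$$

We have $P\mathbf 1_S\ge1/2$ on $S$ and $P\mathbf 1_S\le1/2$ outside $S$. A step with $U_{k+1}\le1/2$ therefore only adds nodes, and any other step only removes nodes. For $k+1<\sigma$, it follows that $\operatorname{vol}(S_k\triangle S_{k+1})=|Y_{k+1}-Y_k|$. So (9) proves the first claim of (b).

**Number of steps.** Call $k$ *live* if $k<\sigma$ and $S_k\notin\{\emptyset,\mathcal V\}$. At a live step, the expected volume removed is $\sum_{v\in S_k}d_v(1-(P\mathbf 1_{S_k})_v)$. This is half the number of arcs that enter $S_k$, so it is at least $1/2$. By (9),

$$
\sum_{k<K}\Pr(k\text{ is live})\le4d_s\sqrt{K\ell}. \tag{10}
$$

If $K$ is live, then so are all earlier steps. Therefore

$$
\Pr(S_K\notin\{\emptyset,\mathcal V\})\le4d_s\sqrt{\ell/K}+d_s/B.
$$

On the complementary event, $S_k=S_K$ for all $k\ge K$. Dividing by $d_s$ proves (c).

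**Simulation.** For each member and each out-neighbor of the current set $S$, store the number of arcs it receives from $S$. Keep members and nonmembers in two balanced search trees, ordered by $(P\mathbf 1_S)_v$. There are at most $2B$ records.

In a step, we draw the threshold and list the nodes that change sides. If the running volume exceeds $B$, we stop at once, without opening their adjacency lists. Otherwise we scan their outgoing arcs and update the counts. In both cases the step costs $O((1+|Y_{k+1}-Y_k|)\ell)$.

The simulation also stops if $S$ is empty or if every member has key $1$, which means $S=\mathcal V$. Initialization costs $O(d_s\ell)$, and listing the final set is charged to the insertions. Now (9) and (10) complete the proof of (b). ∎

### A.3 Proofs of Theorem 3.3 and Lemma 3.4

**Proof of Theorem 3.3.** Run $N$ independent processes with cap $2/\epsilon$, each for an independent number of steps drawn from $(c_k)$. Let $X_v$ count the final sets that contain $v$, and put $\hat u(v)=X_v/(Nd_s)$. Write $\mu_v=\mathbb EX_v$ and $a=Nd_s\epsilon/2$, and suppose $a\ge1$. By Lemma 3.2(a), it suffices to have $|X_v-\mu_v|\le\beta\mu_v+a$ for all $v$.

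By Bernstein's inequality, this fails at $v$ with probability at most $2e^{-\beta a/3}$. The failure probability is also at most $\mu_v^2$: if $\mu_v\le1$, then failure forces $X_v\ge2$. Taking the geometric mean of the two bounds gives $\sqrt2\,\mu_ve^{-\beta a/6}$.

Since $\sum_v\mu_v\le Nd_s=2a/\epsilon$, a choice of $N$ with $a=\Theta(\beta^{-1}\log(1/(\beta\epsilon)))$ makes the total failure probability at most $\epsilon$. Such an integer $N$ exists because $d_s\epsilon\le1$. Lemma 3.2(b) and Jensen's inequality give the time bound. ∎

**Proof of Lemma 3.4.** Consider one process, and let $Z_j$ be the union of its sets during window $j$. The volume of $Z_j$ is at most the volume at the start of the window plus the volume inserted during it. The clock is independent of the thresholds and rings $2\lambda J'^2$ times in expectation. Lemma 3.2(b) and Jensen's inequality give

$$
\mathbb E\sum_{j=1}^{J'}\operatorname{vol}(Z_j)\le J'd_s+2d_sJ'\sqrt{2\lambda\ell}\le4d_sJ'\sqrt{\lambda\ell}. \tag{11}
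$$

By Markov's inequality, Step 4 accepts with probability at least $1/2$. Since $Nd_s=\tilde O(1/\epsilon)$, the volume bound follows from Step 4. The time bound follows from (11) and Lemma 3.2(b).

Call $(v,j)$ *heavy* if $w_v(x)>\theta$ for some $x\in[j-1,j]$. By Lemmas 2.1 and 3.2(a), a heavy pair satisfies $\Pr(v\in Z_j)\ge d_s(\theta-1/B)=d_s\theta/2$. Comparing with (11), there are at most $8J'\sqrt{\lambda\ell}/\theta$ heavy pairs. Each is missed by all $N$ processes with probability at most $e^{-Nd_s\theta/2}$. So one attempt violates (C) with probability at most $\theta/2$. Conditioning on acceptance at most doubles this probability. ∎

### A.4 Proof of Lemma 3.5

**The rates.** For real $a$ and $|b|\le1/2$, the number $\cosh(a+\mathrm ib)=\cosh a\cos b+\mathrm i\sinh a\sin b$ has modulus at most $\cosh a$ and argument in $[-\frac12,\frac12]$. On $\Sigma$, every term of $g_v$ thus has argument in $[-\frac12,\frac12]$. Hence $g_v\ne0$ and $|\arg\kappa_v|\le1/2$. The linear equation (5) has holomorphic coefficients near the convex set $\Sigma$, so $y$ is holomorphic there.

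We claim that for each $v\in\Omega$ and $z\in\Sigma$, at least one of the following holds:

1. $|\kappa_v(z)|\le2\nu$;
2. $z\neq0$, $w_v(|z|)\le\theta$ and $|\arg(z\kappa_v(z))|\le1$.

Suppose first that $v\in\Omega_j$ for some $j$ with $|\operatorname{Re}z-j|\le2H$. Then $\operatorname{Re}g_v(z)\ge\cos(1/2)/\cosh1>1/2$, which gives case 1.

Otherwise $\operatorname{Re}z>2H$, because $v\in\Omega_0$. Hence $|\arg z|\le1/2$. The index $j=\lceil|z|\rceil$ lies in $[1,J']$ and satisfies $|\operatorname{Re}z-j|\le H+1$. So $v\notin\Omega_j$, and (C) gives case 2.

**A maximum principle along rays.** Fix $z\in\Sigma\setminus\{0\}$ and put $\omega=z/|z|$. For $0\le\rho\le|z|$, define

$$
\chi(\rho)=e^{\lambda\rho^2(\omega^2-1)},\qquad \tilde w(\rho)=\chi(\rho)\,w(\rho\omega),\qquad f(\rho)=\chi(\rho)\big(w(\rho\omega)-y(\rho\omega)\big).
$$

Note that $|\chi(|z|)|=e^{-2\lambda(\operatorname{Im}z)^2}$. We have $\tilde w(\rho)=e^{-\lambda\rho^2}\exp(\lambda\rho^2\omega^2W)u_0$. Since $W$ and $u_0$ are nonnegative, the power series gives $|\tilde w_v(\rho)|\le w_v(\rho)\le1$. This step does not use $z\in\Sigma$, so

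$$
\|w(z)\|_\infty\le e^{2\lambda(\operatorname{Im}z)^2}\qquad\text{for all }z\in\mathbb C. \tag{12}
$$

For $v\notin\Omega$, condition (C) gives $|f_v(\rho)|\le w_v(\rho)\le\theta$. For $v\in\Omega$, equations (2) and (5) give

$$
f_v'=2\lambda\rho\big(\omega^2(Wf)_v-f_v\big)+\omega\kappa_v(\rho\omega)\,(\tilde w_v-f_v).
$$

Let $m(\rho)=2\theta+5\nu\rho$. Since $|z|\le J'$, we have $m\le3\theta\le1$. Initially $f(0)=0$. Suppose there is a first $\rho$ at which $|f_v(\rho)|=m(\rho)$ for some $v$. Then $v\in\Omega$, and $\frac{d}{d\rho}|f_v|\ge5\nu$ at that point. But there $|(Wf)_v|\le\|f\|_\infty=|f_v|$, so

$$
\frac{d}{d\rho}|f_v|\le|\kappa_v|\,w_v(\rho)-\operatorname{Re}(\omega\kappa_v)\,m(\rho).
$$

Apply the claim at the point $\rho\omega\in\Sigma$. In case 1, the right-hand side is at most $4\nu$. In case 2, it is at most $|\kappa_v|(\theta-2\theta\cos1)\le0$. Both cases are contradictions.

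Hence $\|f(|z|)\|_\infty\le3\theta$, which is the first inequality of the lemma. The second follows from (12). ∎

### A.5 Proof of Theorem 3.6

Let $b_1,\dots,b_q>0$ be the Gauss weights, which sum to $1$. The quadrature is exact up to degree $2q-1$. For tuples of vectors, define

$$
[F,F']=\sum_i\frac{b_i}{\xi_i}\langle f_i,f_i'\rangle,\qquad |F|=[F,F]^{1/2}.
$$

The *defect* of a vector polynomial $\phi$ is $\operatorname{def}(\phi)=\big|(\phi'(\xi_i)+M_i\phi(\xi_i))_{i\le q}\big|$. It is a seminorm in $\phi$. The next lemma is a quantitative form of the classical stability theory of Gauss methods [10, Sections IV.12 and IV.14].

**Lemma A.1 (Stability of collocation).** *We have $[\mathcal DF,F]\ge\frac12|F|^2$ and $|\mathcal DF|\le12q^4|F|$. If all $M_i$ are accretive and $\deg\phi\le q$, then*

$$
\begin{aligned}
\big|(\phi(\xi_i))_i\big|&\le72q^5\|\phi(0)\|+2\operatorname{def}(\phi),\\
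\|\phi(1)\|&\le\|\phi(0)\|+72q^5\operatorname{def}(\phi),\\
\max_{[0,1]}\|\phi\|&\le O(q^6)\big(\|\phi(0)\|+\operatorname{def}(\phi)\big).
\end{aligned}
$$

**Proof.** Let $\psi=\psi_F$. Since $\psi(0)=0$, exactness of the quadrature gives $|F|^2=\int_0^1\|\psi\|^2x^{-1}dx$. Together with integration by parts, it also gives

$$
[\mathcal DF,F]=\int_0^1\frac{\langle\psi',\psi\rangle}{x}\,dx=\frac12\|\psi(1)\|^2+\frac12\int_0^1\frac{\|\psi\|^2}{x^2}\,dx\ge\frac12|F|^2 .
$$

Expansion in Legendre polynomials yields

$$
\max_{[0,1]}\|\psi\|\le(q+1)\Big(\int_0^1\|\psi\|^2\Big)^{1/2}\le(q+1)|F|. \tag{13}
$$

Markov's inequality for polynomials gives $\max\|\psi'\|\le2q^2\max\|\psi\|$. Also $\xi_i\ge(2q+1)^{-2}$ by [22, Theorem 6.21.2], so every tuple satisfies $|F|\le3q\max_i\|f_i\|$. These three estimates give $|\mathcal DF|\le12q^4|F|$.

Now let $\Phi=(\phi(\xi_i))_i$, let $F_0=(\phi(0))_i$, and let $\varrho$ be the tuple whose norm is $\operatorname{def}(\phi)$. Then

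$$
\mathcal D\Phi+(M_i\Phi_i)_i=\varrho+\mathcal DF_0.
$$

Pairing with $\Phi$ gives $|\Phi|\le2|\varrho|+24q^4|F_0|$, which implies the first bound. The third follows from (13) applied to $\Phi-F_0$. For the second, exactness and accretivity give

$$
\|\phi(1)\|^2-\|\phi(0)\|^2=2\sum_ib_i\langle\phi'(\xi_i),\Phi_i\rangle\le2\sum_ib_i\langle\varrho_i,\Phi_i\rangle\le2|\varrho|\,|\Phi|.
$$

Insert the first bound and complete the square. ∎

In the rest of the proof, $\mathsf P$ denotes a quantity bounded by $(q/\theta)^{O(1)}$, with constants independent of $C$ and $j$. In particular, $\lambda$, $J$, $1/\nu$ and $\operatorname{vol}(\Omega)$ are at most $\mathsf P$. Since $q\ge C\ln(1/\theta)$, any fixed such quantity satisfies $(5/8)^q\mathsf P\le\theta$ once $C$ is large. We also take $C$ large enough that $2e^{2\lambda H^2}\le2^q$. Write $I_j=[j-1,j]$.

**Step 1: truncation.** For real $a$ we have $e^{-|a|}\le\operatorname{sech}a\le2e^{-|a|}$. Let $v\in\Lambda_j$ and $x\in I_j$. Some retained term of $g_v(x)$ is at least a constant times $\Gamma^{-1}$, while the terms omitted from $\tilde\kappa_v$ sum to $O(\Gamma^{-3})$. Therefore

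$$
0\le\kappa_v(x)\le\tilde\kappa_v(x)=O(\Gamma),\qquad \tilde\kappa_v(x)-\kappa_v(x)=O(\Gamma^{-1}). \tag{14}
$$

In particular, the matrices (6) are accretive and have norm $O(\Gamma)$.

Next let $v\in\Omega\setminus\Lambda_j$. Then $j>r\geq 2$, because $\Omega_0=\Omega$. On $[j-2,j]$ we have $g_v=O(\Gamma^{-1})$, so $\kappa_v\ge\kappa_{\min}$ there, for some $\kappa_{\min}\ge\Gamma/\mathsf P$.

On the positive real axis, the coefficient matrix of (5) has nonnegative off-diagonal entries and nonpositive row sums. Thus $0\le y\le1$, and $y_v'\le2\lambda J-\kappa_{\min}y_v$ on $[j-2,j]$. Integrating from $j-2$ gives

$$
0\le y_v(x)\le e^{-\kappa_{\min}}+2\lambda J/\kappa_{\min}\le\mathsf P/\Gamma\qquad(x\in I_j,\ v\notin\Lambda_j). \tag{15}
$$

**Step 2: the inner iteration.** By Lemma A.1 and the choice of $\eta$,

$$
|(\eta-\mathcal D)F|^2\le(\eta^2-\eta+144q^8)|F|^2=\eta^2\Big(1-\frac1{2\eta}\Big)|F|^2.
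$$

Accretivity gives $\|(\eta I+M_i)^{-1}\|\le1/\eta$. The exact map (7) is therefore a contraction with factor $1-1/(4\eta)$. Its fixed point $\Phi^*$ corresponds to a polynomial of zero defect, so $|\Phi^*|\le72q^5\|f\|$.

With solves of relative error $\delta=\Gamma^{-4}$, one round satisfies

$$
|\Phi^{\rm new}-\Phi^*|\le\Big(1-\frac1{8\eta}\Big)|\Phi-\Phi^*|+\delta|\Phi^*|.
$$

At termination, $|\Phi-\Phi^*|\le(1+8\eta)\Gamma^{-4}|\Phi^*|$. Multiplying by $12q^4+\max_i\|M_i\|=O(\Gamma)$ shows that $a_j(j-1+\cdot)$ has defect at most $\|f\|/\Gamma$.

By Lemma A.1, each outer step then increases the norm by a factor of at most $1+72q^5/\Gamma$. Since $\|u_0\|\le1$, we have $\|f\|\le2$ in all $J$ steps. Every defect is thus at most $2/\Gamma$.

**Step 3: a comparison polynomial.** Let $\tau_j$ be the Taylor polynomial of $y$ of degree $q$ at $j-\frac12$. The disc of radius $H=64$ about this point lies in $\Sigma$. By Lemma 3.5 and Cauchy's estimate, the $n$-th Taylor coefficient has $\infty$-norm at most $2^q64^{-n}$. On $I_j$, this gives

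$$
\|y-\tau_j\|_\infty\le\Gamma^{-2},\qquad\|y'-\tau_j'\|_\infty=O(q\Gamma^{-2}). \tag{16}
$$

On the unit disc about $j-\frac12$, it gives $\|y-\tau_j\|_\infty\le\Gamma^{-1}$.

Take the rows of (5) indexed by $\Lambda_j$, at a point of $I_j$, and make three changes:

- Drop the coordinates of $y$ outside $\Lambda_j$.
- Replace $\kappa$ by $\tilde\kappa$.
- Replace $y$ by $\tau_j$.

By (15), (14) and (16) respectively, each change creates a residual of norm at most $\mathsf P/\Gamma$. The third change uses $\|M_i\|=O(\Gamma)$. Hence $(\tau_j)_{\Lambda_j}$, shifted to $[0,1]$, has defect at most $\mathsf P/\Gamma$.

**Step 4: accumulation of errors.** Let $E_j=\|a_j(j)-y(j)\|$, so that $E_0=0$. Let $\phi$ be $a_j-(\tau_j)_{\Lambda_j}$, shifted to $[0,1]$. By Steps 2 and 3, $\operatorname{def}(\phi)\le\mathsf P/\Gamma$. Restriction to $\Lambda_j$ does not increase the norm, so $\|\phi(0)\|\le E_{j-1}+\mathsf P/\Gamma$.

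The second bound of Lemma A.1, with (15) and (16), gives $E_j\le E_{j-1}+\mathsf P/\Gamma$. As $J\le\mathsf P$, all $E_j$ are at most $\mathsf P/\Gamma$. The third bound, again with (15) and (16), now gives

$$
\max_{I_j}\|a_j-\tau_j\|_\infty\le\mathsf P/\Gamma .
$$

**Step 5: complex times.** By Bernstein's growth bound, a polynomial of degree $q$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2+\sqrt5)^q\le5^q$ on the disc of radius $2$. Apply this, after rescaling $I_j$, to each coordinate of $a_j-\tau_j$. For $|z-(j-\frac12)|\le1$, we obtain

$$
\|a_j(z)-y(z)\|_\infty\le(5/8)^q\,\mathsf P\le\theta .
$$

Adding the error from Lemma 3.5 proves the theorem. ∎

### A.6 Proof of Lemma 3.7

Write $n=n_k$, and let $X$ be Poisson with mean $k$. Since $\lambda z_\varphi^2=ke^{\mathrm i\varphi}/2$, we have

$$
\exp(ke^{\mathrm i\varphi})\,w(z_\varphi)=\exp(ke^{\mathrm i\varphi}P)u_0=\sum_{l\ge0}\frac{k^le^{\mathrm il\varphi}}{l!}u_l .
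$$

Summing over all $n$ angles gives

$$
\sum_\varphi\gamma_\varphi w(z_\varphi)=\sum_{l\equiv k\ (\mathrm{mod}\ n)}\frac{\Pr(X=l)}{\Pr(X=k)}\,u_l . \tag{17}
$$

Stirling's bound gives $\Pr(X=k)\ge1/(e\sqrt k)$. We also have

$$
|\gamma_\varphi|\le\frac{e\sqrt k}{n}e^{-2k\sin^2(\varphi/2)},\qquad 2\lambda(\operatorname{Im}z_\varphi)^2=k\sin^2(\varphi/2). \tag{18}
$$

There are three sources of error.

*The terms $l\ne k$ in (17).* The choice of $n$ ensures $n^2\ge\lambda(k+n)$. The Poisson tail bound gives

$$
\Pr(|X-k|\ge n)\le2e^{-n^2/(2(k+n))}\le2e^{-\lambda/2}.
$$

These terms contribute at most $2e\sqrt k\,e^{-\lambda/2}$.

*The angles with $|\operatorname{Im}z_\varphi|>1/3$.* By (12) and (18), they contribute at most $e\sqrt k\,e^{-2\lambda/9}$. By (3), the first two errors sum to at most $9K_0e^{-\lambda/5}=\theta$.

*The retained angles.* For these, $|z_\varphi-x_k|\le\sqrt2\,|\operatorname{Im}z_\varphi|<1/2$. So Theorem 3.6 applies with $j=\lceil x_k\rceil$. Using (18) and $|\sin(\varphi/2)|\ge|\varphi|/\pi$, replacing $w$ by $a_j$ costs at most

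$$
4\theta\,\frac{e\sqrt k}{n}\sum_{l\in\mathbb Z}e^{-4kl^2/n^2}\le4e\theta\Big(\frac{\sqrt k}{n}+\frac{\sqrt\pi}{2}\Big)\le21\theta .
$$

The total error is at most $22\theta$, and taking real parts does not increase it.

Finally, a retained angle satisfies $|\varphi|=O(\sqrt{\lambda/k})$. There are at most $\min\{n,\,1+O(n\sqrt{\lambda/k})\}=O(\lambda)$ such angles. ∎

### A.7 Proofs of Theorem 3.8 and Corollary 3.9

**Proof of Theorem 3.8.** Step $j$ of Algorithm 2 performs $q^{O(1)}$ solves and vector operations on $\Lambda_j$. Since $q=O(\log(1/\epsilon))$ and $\Gamma=\epsilon^{-O(1)}$, the hypotheses of Lemma 2.3 hold. Each truncated rate is a sum of $O(r)$ terms. By Lemma 3.4,

$$
\sum_{j=1}^J\operatorname{vol}(\Lambda_j)\le(2r+1)\sum_{i\ge0}\operatorname{vol}(\Omega_i)=\tilde O(J'/\epsilon).
$$

The total expected time is therefore $\tilde O(J'/\epsilon)=\tilde O(\sqrt{K_0}/\epsilon)$, which is the stated bound.

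Condition (C) fails with probability at most $\theta$. Some solve fails with probability at most $\mathsf P\,\Gamma^{-4}\le\theta$. Outside these events, Lemma 3.7 gives error at most $22\theta$ for $k\le K_0$. For $K_0<k\le K$, Lemma 3.2(c) adds at most $\theta$. The total is below $\epsilon$.

We have $K_0=\tilde O(\sqrt{K_0}/\epsilon)$, so the values $\ln k!$ for $k\le K_0$ can be tabulated within the time bound. An entry of (8) then costs $\tilde O(1)$.

Each $\hat u_k$ with $k\geq1$ is a linear combination of the $q+1$ coefficient vectors of one polynomial $a_j$. To form $\sum_kc_k\hat p_k$, first accumulate the scalar multipliers, in time $\tilde O(K_0)$. Then add up the coefficient vectors, in time $\tilde O(\sum_j|\Lambda_j|)$. ∎

**Proof of Corollary 3.9.** The heat kernel has Poisson weights of mean $2t$, and PPR has weights $\alpha(1-\alpha)^k$. Choose $K=O(t+\log(1/\epsilon))$ or $K=O(\alpha^{-1}\log(1/\epsilon))$, respectively, so that the weight beyond $K$ is at most $\epsilon/2$. Apply Theorem 3.8 with accuracy $\epsilon/2$, and assign all the weight of the indices $k\ge K_0$ to $\hat p_{K_0}=\hat p_K$. Since $\|u_k-u_K\|_\infty\le1$, the indices beyond $K$ add an error of at most $\epsilon/2$. ∎

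### A.8 Proof of Theorem 4.1

**The instances.** Take $a$ long directed cycles that share only the node $s$. This graph is Eulerian, and every other node has degree $1$. Label the other nodes by a uniformly random permutation. The *depth* of a node is its directed distance from $s$, and the $a$ nodes of depth $h$ are the *targets*.

For (a), let $a=\lfloor1/(10\epsilon\sqrt K)\rfloor$. With $h=\lceil K/2\rceil$, each target $v$ satisfies

$$
p_K(v)=\frac1a\binom Kh2^{-K}\ge\frac1{2a\sqrt K}>3\epsilon .
$$

For the heat kernel take $h=K$. Each target then has value at least $1/(ea\sqrt K)>3\epsilon$.

For (b), take $a=\lfloor1/(4\epsilon)\rfloor$ and $h=K$. Each target has value $1/a>3\epsilon$.

For (c), replace the cycles by $a=\lfloor1/(7\epsilon)\rfloor$ paths of length $h=\lceil K/2\rceil$, each ending at a target with a loop. Add one long disjoint cycle, whose nodes have infinite depth. Each target has value at least $1/(2a)>3\epsilon$.

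In all cases, it suffices to prove that $\Omega(ah)$ expected queries are needed.

**The query bound.** Let $X$ be the set of labels other than $s$ whose estimate exceeds $2\epsilon$. If the output is correct, then $X$ contains all targets. Also $|X|\le1/\epsilon$, since each of its nodes has true value above $\epsilon$.

Consider an algorithm that makes fewer than $ah$ queries and then names at most $1/\epsilon$ labels. Call a queried or named label *fresh* if it is not $s$ and has not occurred in an earlier query or answer. Given the history and the positions of all labels seen so far, a fresh label is uniform over the unseen nodes. There are at most $ah+1/\epsilon$ fresh labels. So, as the cycle length tends to infinity, with probability $1-o(1)$ none of them has depth at most $h+ah$.

Every named node is joined to $s$ or to a fresh node by revealed arcs, ignoring directions. Each query reveals at most one arc. On the event above, a target can therefore be named only if all $h$ arcs from $s$ to it have been revealed. Naming all targets requires $ah$ queries, so the algorithm succeeds with probability $o(1)$.

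Now take any algorithm that succeeds with probability $2/3$, and cut it off before its $(ah)$-th query. The preceding argument shows that it must reach that query with probability at least $2/3-o(1)$. For some labeling, its expected number of queries is thus at least $ah/2$. ∎

## B Related Work

**Evolving sets.** Morris and Peres [19] introduced the process to bound mixing times and heat kernels, including for nonreversible chains. It is closely related to the duality of Diaconis and Fill [8]. The closest work to Section 3.1 is that of Andersen and Peres [3]. They simulate the volume-biased process on undirected graphs, with work per unit of output volume that grows like the square root of the number of steps. Their output is a sparse cut. Inequality (9) belongs to the same family as their estimate and the martingale variation bound of Mertens and Zamir [18]. Decay estimates like Lemma 3.2(c) are known for Eulerian graphs [5]. The processes of [12, 27] are instead deterministic active sets of iterative solvers. Our question arose from their analogy, and our outer loop of shifted systems follows the design of [12].

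**Local algorithms and accelerations.** Recent progress on local PPR [7, 17, 23, 26] concerns undirected graphs. For the heat kernel, the bound of Kloster and Gleich [15] is exponential in $t$. The bound of Yang et al. [24] is linear in $t$, for a relative-error guarantee of the type in Theorem 3.3. Local Chebyshev methods [25, 27] require a real spectrum, and their work bounds rest on additional stability assumptions. The failure of Chebyshev compression for nonreversible chains is discussed in [4]. The Eulerian algorithms of [1, 6, 14] read the entire graph.

**Numerical ingredients.** Restricting a Markov chain to a finite or moving window of states is standard in the study of master equations [11, 20]. Smooth absorbing layers are standard for wave equations [16]. The stability of Gauss collocation, including the weights $b_i/\xi_i$, comes from the theory of stiff equations [10]. Formula (8) is a discretized analytic de-Poissonization [13]. To our knowledge, the new ingredients are the use of evolving sets to choose the windows, the rates (4), and the complex-time comparison of Lemma 3.5.
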